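# A Speed Limit for Gradient-Free Sampling by Value Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bounded extremum seeking (ES) samples from $e^{-J}$ by steering a Brownian particle with a drift that reads only the values of $J$. We determine how fast any such drift must be, allowing arbitrary waveforms, memory and randomization, and continuous noiseless measurement of $J$. For every radial energy in dimension $d\ge5$ we prove a Hardy-type inequality: in the long run, the mean squared drift is at least $4(d-1)(d-3)(d-4)$ times the mean of $|x|^{-2}$. A filtered ES scheme shows that this constant is asymptotically sharp. In particular, the least root-mean-square speed at which the standard Gaussian can be sampled to arbitrary accuracy lies between $2d-7$ and $2d+\sqrt{2d}+1$, whereas Langevin dynamics uses speed $\sqrt d$. At speed $\rho d$ with $\rho<2$, the best Wasserstein error is $(2/\rho-1+o(1))\sqrt d$. We also show that no value feedback with the update rate of bounded ES can improve its $\omega^{-1/2}$ pathwise rate.

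## 1 Introduction

Langevin dynamics samples from $\pi\propto e^{-J}$ by opposing Brownian noise with the drift $-\nabla J$. Scheinker (2026) showed that values of $J$ suffice. For $k\alpha=1$ and distinct frequencies $\omega_i=\omega r_i$, the process

$$dX^i=\sqrt{2\alpha\omega_i}\,\cos\big(\omega_it+kJ(X,t)\big)\,dt+\sqrt2\,dW^i,\qquad i=1,\dots,d, \tag{1}$$

converges to the Langevin diffusion as $\omega\to\infty$. One attraction of (1) is that its drift is bounded in advance, whatever the energy. That bound grows with the frequency and with the dimension.

It is natural to ask whether better frequencies, other waveforms or a filter could lower it. We show that there is an obstruction common to all of them. The controller learns a directional derivative by moving and watching $J$ change, but the Brownian motion changes $J$ too. Probing must outrun this noise in $d$ directions, and diffusion continually erases what has been learned. The contributions are as follows.

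**Lower bound.** Theorem 1 bounds the control effort of every causal law that reads only $J$. It holds on every horizon and along almost every trajectory, and involves no averaging limit.

**A matching algorithm.** Theorem 2 gives a black-box ES scheme for strongly log-concave targets. Its mean squared drift is asymptotically at most $4d$ times that of Langevin dynamics. On radial targets this factor is optimal, including the constant $4$.

**Pathwise accuracy.** Theorem 3 shows that following the Langevin trajectory to root-mean-square error $\delta$ requires speed of order $1/\delta$. Sampling the Gaussian to error $\delta$, in contrast, requires a speed that stays bounded as $\delta\to0$.

**Scope of claims.** The lower bounds concern drifts that, like (1), see neither the position nor the Brownian increments. This restriction matters, since the covariation $d[J(X),X]=2\nabla J\,dt$ reveals the gradient to a controller that sees $X$. We prove lower bounds for energies with a radial block and for linear energies, not for every energy. The matching algorithm measures $J$ continuously, and its speed is bounded in mean square rather than pointwise.

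## 2 Background

### 2.1 Bounded extremum seeking with Brownian noise

Bounded ES is due to Scheinker and Krstić (2014). For its Itô version, Scheinker (2026, Theorem 3) proves the pathwise estimate $\mathbb E\sup_{t\le T}|X-\bar X|^2\le C/\omega$ under global regularity, where $\bar X$ is the Langevin diffusion driven by the same noise.

The closest earlier lower bound is in Appendix F of that paper. For evenly spaced ratios in $[1,r_{\max}]$, beats between neighboring frequencies force $\omega\gtrsim d/(T(r_{\max}-1))$ for pathwise tracking. That result concerns one frequency design, weakens as $T$ grows, and does not constrain the sampled law.

Guay et al. (2026) prove regulation guarantees for cosine feedback when the noise is a physical disturbance, as in a particle trap that measures only an intensity. Abdelgalil et al. (2026) use the noise itself as the dither, which is a different model from ours.

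### 2.2 Information limits

Query lower bounds for zeroth-order optimization (Jamieson et al., 2012; Shamir, 2013) count noisy evaluations. Here evaluations are exact and unlimited. Control performance can also be bounded through mutual information (Mattingly et al., 2021; Leighton et al., 2026; Pacelli and Theodorou, 2026). The difficulty with that route here is that the information gained by a probe depends on the posterior variance in its direction, and the controller chooses the direction adaptively.

We instead follow the Fisher information of the posterior. This is in the tradition of Bayesian Cramér–Rao bounds (Bobrovsky and Zakai, 1975; Gill and Levit, 1995; Jupp, 2010) and of Mayer-Wolf and Zakai (1984). The new ingredient is a weighting under which all terms linear in the control cancel.

## 3 The Speed Limit for Value Feedback

### 3.1 Setup and main result

Let $J$ be continuous. A *value-feedback law* is a measurable nonanticipating functional $\mathsf u$ driving

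$$dX_t=u_t\,dt+\sqrt2\,dW_t,\qquad u_t=\mathsf u_t\big(\zeta,\,(J(X_s,s))_{s\le t}\big). \tag{2}$$

The random seed $\zeta$ and the initial state $X_0$ are independent and $\mathcal F_0$-measurable. We allow any weak solution whose effort $K_T=\int_0^T|u_t|^2dt$ is almost surely finite for every $T$. The functional may be designed with full knowledge of $J$ and of the law of $X_0$.

Define the *power*, the *spread* and the *sampling error* by

$$\mathcal P=\limsup_{T\to\infty}\frac{\mathbb EK_T}{T},\qquad \mathcal V=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|X_t|^2dt,\qquad \mathcal W=\limsup_{t\to\infty}W_2(\mathrm{Law}\,X_t,\pi).$$

We call $\sqrt{\mathcal P}$ the *speed*. The stationary Langevin drift has power $\mathcal I=\int|\nabla J|^2d\pi$. Put

$$R_t=|X_t|,\qquad c=(d-1)(d-3),\qquad H_d=4(d-1)(d-3)(d-4),$$

$$\Lambda_t=\frac1{2c}\int_0^t\Big(\frac{H_d}{R_s^2}-|u_s|^2\Big)ds-2\log\frac{R_t}{R_0}. \tag{3}$$

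**Theorem 1 (Hardy inequality for value feedback).** *Let $d\ge5$, and let $J(x,t)$ depend on $x$ only through $|x|$. Every value-feedback law satisfies the following.*

*(a) If $X_0$ is rotation invariant and almost surely nonzero, then for all $T,y>0$,*
$$\mathbb E\,e^{\Lambda_T}\le1,\qquad \mathbb P\Big(\sup_{t\ge0}\Lambda_t>y\Big)\le e^{-y}.$$

*(b) For any initial law there is an almost surely finite random variable $C$ such that*
$$\int_0^T|u_t|^2dt\ \ge\ H_d\int_1^T\frac{dt}{R_t^2}-4c\log R_T-C\qquad\text{for all }T\ge1.$$

*(c) For any initial law and any $\delta>0$,*
$$\mathcal P\ \ge\ H_d\,\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\frac1{R_t^2+\delta}\,dt .$$
*In particular, whenever $\mathcal P$ and $\mathcal V$ are finite,*
$$\mathcal P\,\mathcal V\ \ge\ 4(d-1)(d-3)(d-4). \tag{4}$$

For comparison, Langevin dynamics for the standard Gaussian has $\mathcal P\mathcal V=d^2$.

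Appendix A contains the proof. It writes down the posterior of the direction $X_t/R_t$, builds a supermartingale from its Fisher information, and then extends the resulting bound from step controls to all controls and initial laws.

### 3.2 The matching algorithm

For a round length $h$, let $t_i=ih$ and define the dither $e(t)\in\mathbb R^d$ by $e_j(t)=\sqrt2\cos(2\pi jt/h)$. Over each round,

$$\int e\,dt=0,\qquad \int ee^\top dt=hI. \tag{5}$$

> **Algorithm 1 (filtered ES with calibrated noise).** The parameters are $k,\lambda,\eta,h>0$. Take $u=0$ on $[0,h)$ and $m_1=0$. For $i=1,2,\dots$:
>
> 1. Read $g_i=|\nabla J(X_{t_i})|$ from the observed values, whose quadratic variation has left derivative $2g_i^2$ at $t_i$.
> 2. Set $A_i=\big(k^2g_i^2+\eta(1+|m_i|^2)\big)^{1/2}$.
> 3. Apply $u_t=-\lambda m_i+A_i\,e(t)$ on $[t_i,t_{i+1})$.
> 4. Demodulate: $Y_i=A_i^{-1}\int_{t_i}^{t_{i+1}}e(t)\,dJ(X_t)$.
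> 5. Draw $\xi_i\sim N(0,I)$ and set $m_{i+1}=(1-\lambda h)m_i+kY_i+\sqrt{2h\,(1-k^2g_i^2/A_i^2)}\;\xi_i$.

The integral in step 4 is defined pathwise by integration by parts, so this is a value-feedback law. Demodulation followed by a low-pass filter is classical ES (Krstić and Wang, 2000). Topping up gradient noise to a prescribed variance is familiar from stochastic-gradient MCMC (Chen et al., 2014).

**Theorem 2 (Attainability).** *Let $J\in C^2(\mathbb R^d)$ satisfy $I\preceq\nabla^2J\preceq\kappa I$, with $\Delta J$ Lipschitz, and let $\mathbb E|X_0|^2<\infty$.*

*(a) For $0<\varepsilon\le\sqrt d$ there are parameters, depending only on $d,\kappa,\varepsilon$ and $\mathrm{Lip}(\Delta J)$, for which Algorithm 1 has*
$$\mathcal W\le\varepsilon,\qquad \sqrt{\mathcal P}\le2\sqrt{d\,\mathcal I}\,\Big(1+\frac{\kappa\varepsilon}{\sqrt d}+\frac{2\sqrt\kappa}{\varepsilon}\Big).$$

*(b) For $J=|x|^2/2$ and every $\varepsilon>0$, there are parameters for which $\mathcal W\le\varepsilon$ and $\sqrt{\mathcal P}\le2d+\sqrt{2d}+1$.*

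The proof is in Appendix B. The gain used is $k\approx2$. The scheme lets its estimation noise be as large as the Brownian noise, and restores the temperature by doubling the drift.

### 3.3 Instantiations

The infima below are over value-feedback laws, from any fixed initial law with finite second moment. Proofs are in Appendix A.5.

**Corollary 1 (The Gaussian threshold).** *Let $J=|x|^2/2$ and $d\ge5$. Then*
$$2d-7\ \le\ \lim_{\varepsilon\downarrow0}\,\inf\{\sqrt{\mathcal P}:\mathcal W\le\varepsilon\}\ \le\ 2d+\sqrt{2d}+1 .$$
*For fixed $\rho>0$ and $d\to\infty$,*
$$\inf\{\mathcal W:\sqrt{\mathcal P}\le\rho d\}=\big((2/\rho-1)_++o(1)\big)\sqrt d .$$

**Corollary 2 (The factor $4d$).** *Fix $\kappa$, let $d\to\infty$, and let $1\ll\varepsilon\ll\sqrt d$. Uniformly over radial $J$ satisfying the hypotheses of Theorem 2,*
$$\inf\{\mathcal P:\mathcal W\le\varepsilon\}=(4+o(1))\,d\,\mathcal I .$$

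**Corollary 3 (Warm starts).** *In the setting of Theorem 1, let $X_0\sim N(0,I)$ and suppose $\mathbb E|X_t|^2\le(1+\delta)d$ on $[0,T]$. Then*
$$\frac{\mathbb EK_T}{T}\ \ge\ \frac{H_d}{(1+\delta)d}-\frac{2c}{T}\log\frac{(1+\delta)d}{d-2}.$$

Thus power $(4-o(1))d^2$ is needed merely to keep the second moment of an exact sample within a factor $1+o(1)$ for unit time.

**Bounded ES.** The drift of (1) satisfies $|u|^2\le2\alpha d\bar\omega$, where $\bar\omega$ is the mean frequency. By (4), achieving $\mathcal V\le(1+o(1))d$ on any radial energy requires

$$\alpha\bar\omega\ge(2-o(1))\,d .$$

This holds for every gain and every choice of frequencies and phases, including random ones and quadrature pairs.

It also holds for the Euler–Maruyama iterates at every step size. Their interpolation is a value-feedback process with piecewise constant drift. The function $t\mapsto\mathbb E|X_t|^2$ is convex on each step, so a second-moment bound on the iterates bounds $\mathcal V$.

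**Energies with a radial block.** Theorem 1 also applies to a block of coordinates on which $J$ is radial (Remark 1). This covers the Gaussian-mixture testbed of Scheinker (2026), with $d-2$ in place of $d$.

### 3.4 Beyond sampling: following the Langevin path

For $J(x)=p\cdot x$ and $X_0=0$, the Langevin path is $\bar X_t=-pt+\sqrt2W_t$. These energies satisfy the global hypotheses behind the $C/\omega$ estimate of Section 2.1.

**Theorem 3 (Pathwise lower bound).** *Let $d\ge2$ and $\gamma,T>0$. Suppose one value-feedback law satisfies $\mathbb EK_T\le E$ for every $J=p\cdot x$ with $|p|=\gamma$. Then*
$$\sup_{|p|=\gamma}\mathbb E|X_T-\bar X_T|^2\ \ge\ \gamma^2T^2\,\frac{2(d-1)^2}{2(d-1)^2+E}.$$
*As $E\to\infty$, the bound is attained up to the factor $d^2/(d-1)^2+o(1)$.*

The proof is in Appendix C. A drift of size $O(\sqrt\omega)$ has $E=O(\omega)$, so its worst-case mean-square error is $\Omega(1/\omega)$. Higher-order dithers and filters therefore cannot improve the exponent. For gradients of norm $\sqrt d$, a fixed mean-square accuracy on a fixed horizon requires $\alpha\bar\omega=\Omega(d^2)$ in (1), for every frequency design.

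## Appendix A. Proof of Theorem 1 and its corollaries

### A.1 Notation and standard facts

Put $n=d-1$, so that $c=n(n-2)$, and let $\Theta_t=X_t/R_t$. In A.1–A.4 and Appendix C, the operators $\nabla$, $\operatorname{div}$ and $\Delta$ act on the unit sphere $S^n$. Unmarked integrals are against its uniform probability measure. A linear function $a(\theta)=v\cdot\theta$ satisfies

$$\nabla^2a=-a\,\mathrm{Id},\qquad\Delta a=-na,\qquad a^2+|\nabla a|^2=|v|^2. \tag{6}$$

For smooth $q>0$, not necessarily normalized, put $\ell=\log q$ and $F(q)=\int q|\nabla\ell|^2$. Expanding $F(q(1+s\varphi))$ in $s$ gives

$$F'(q)[q\varphi]=\int q\big(\varphi|\nabla\ell|^2+2\nabla\varphi\cdot\nabla\ell\big),\qquad F''(q)[q\varphi,q\varphi]=2\int q|\nabla\varphi|^2. \tag{7}$$

Bochner's formula gives the standard dissipation identity (Bakry et al., 2014)

$$F'(q)[\Delta q]=-2\int q\big(|\nabla^2\ell|^2+(n-1)|\nabla\ell|^2\big)\le0. \tag{8}$$

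Given a joint law of $(\zeta,R_0)$ with $R_0>0$, define a reference measure $\mathbb Q$ as follows. The direction $\Theta_0$ is uniform and independent of $(\zeta,R_0)$, and $(X-X_0)/\sqrt2$ is an independent Brownian motion. Let $\mathcal Y_t$ be the augmented filtration of $\zeta$ and $R_{[0,t]}$, and put $\tau_t=\int_0^tR_s^{-2}ds$.

We use the skew-product decomposition (Itô and McKean, 1965). Under $\mathbb Q$, the radius stays positive and solves $dR=(n/R)\,dt+\sqrt2\,dB$ for a $\mathcal Y$-Brownian motion $B$. Moreover $\Theta_t=\Theta^\circ_{\tau_t}$, where $\Theta^\circ$ is a diffusion with generator $\Delta$ that is independent of $(\zeta,R)$.

With $d\beta=dB/R$, so that $d[\beta]=d\tau$, Itô's formula gives

$$\frac{dR}{R}=n\,d\tau+\sqrt2\,d\beta,\qquad d(R^{-2})=R^{-2}\big(-2(d-4)\,d\tau-2\sqrt2\,d\beta\big). \tag{9}$$

Finally, for a $\mathcal Y$-progressive control $u$, write

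$$L_t=\exp\Big(\frac12\int_0^tu_s\cdot dX_s-\frac14K_t\Big).$$

### A.2 Warm-up: a Gaussian calculation

This paragraph is heuristic and is not used in the proof. Suppose the posterior of $X$ is close to $N(0,vI)$, so that $R^2\approx vd$. The increment $dR$ measures $u\cdot X/R$ in noise of variance rate $2$. If power $P$ is spread evenly over the directions, the Kalman variance obeys

$$\dot v=2-\frac{v^2P}{2dR^2}.$$

Equilibrium gives $PR^2=4d^3$. The next lemma shows that adaptivity and non-Gaussian posteriors gain nothing at leading order.

### A.3 A supermartingale for step controls

**Lemma 1.** *Let $u$ be bounded and equal to a $\mathcal Y_{t_j}$-measurable vector $u_j$ on each interval $[t_j,t_{j+1})$ of a deterministic partition of $[0,T]$. Then $\mathbb E_{\mathbb Q}[L_Te^{\Lambda_\sigma}]\le1$ for every $\mathcal Y$-stopping time $\sigma\le T$.*

*Proof.* **The posterior.** Following the pathwise approach to filtering (Clark, 1978), set $q_0=1$ and, for $t\in[t_j,t_{j+1}]$,

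$$q_t=e^{a_t/2-|u_j|^2(t-t_j)/4}\,p_t,\qquad p_t=e^{(\tau_t-\tau_{t_j})\Delta}\big(e^{-a_{t_j}/2}q_{t_j}\big),\qquad a_t(\theta)=R_t\,u_j\cdot\theta .$$

On this interval,

$$L_t/L_{t_j}=\exp\big(a_t(\Theta_t)/2-a_{t_j}(\Theta_{t_j})/2-|u_j|^2(t-t_j)/4\big).$$

Conditionally on $(\zeta,R)$, every $u_j$ and the clock $\tau$ are deterministic. The Markov property of $\Theta^\circ$ and the symmetry of its heat kernel give, by induction on $j$,

$$\mathbb E_{\mathbb Q}[L_tf(\Theta_t)\mid\zeta,R]=\int fq_t \tag{10}$$

for bounded $f$.

The function $q_t$ is positive and smooth on the sphere. Given $\mathcal Y_{t_j}$, it depends smoothly on $(t,R_t,\tau_t)$, so the finite-dimensional Itô formula applies to $q_t$ and to $F(q_t)$. By (9),

$$\frac{dq}{q}=\Big(\frac{na}2+\frac{a^2}4-\frac{R^2|u|^2}4+\frac{\Delta p}{p}\Big)d\tau+\frac a{\sqrt2}\,d\beta .$$

By (6), $R^2|u|^2=a^2+|\nabla a|^2$ and

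$$\frac{\Delta p}p=\frac{\Delta q}q-\nabla a\cdot\nabla\ell+\frac{|\nabla a|^2}4+\frac{na}2 .$$

Therefore

$$dq=(\Delta q+q\varphi)\,d\tau+\frac{aq}{\sqrt2}\,d\beta,\qquad \varphi=na-\nabla a\cdot\nabla\ell,\qquad q\varphi=-\operatorname{div}(q\nabla a). \tag{11}$$

**Its Fisher information.** Put

$$Z=\int q,\qquad M=\int qa,\qquad \Gamma=\int qa|\nabla\ell|^2 .$$

Integration by parts gives

$$\int q\,\nabla a\cdot\nabla\ell=nM,\qquad \int q\varphi|\nabla\ell|^2=2\int q\,\nabla^2\ell(\nabla a,\nabla\ell).$$

Also $\nabla\varphi=n\nabla a+a\nabla\ell-\nabla^2\ell\,\nabla a$. The Hessian terms cancel in (7), leaving

$$F'(q)[q\varphi]=2\Gamma+2n^2M,\qquad F'(q)[qa]=\Gamma+2nM .$$

Let $G=F(q)+cZ$, and let $D=-F'(q)[\Delta q]$, which is nonnegative by (8). From (11), $dZ=M\,d\beta/\sqrt2$. Since $2n+c=n^2$, Itô's formula yields

$$dG=\Big(-D+\frac12\int q|\nabla a|^2+2(\Gamma+n^2M)\Big)d\tau+\frac{\Gamma+n^2M}{\sqrt2}\,d\beta . \tag{12}$$

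**The cancellation.** The term $\Gamma+n^2M$ has no sign. However, (9) and (12) give

$$d[R^{-2},G]=-2R^{-2}(\Gamma+n^2M)\,d\tau,$$

which removes it from the drift of the product:

$$d(R^{-2}G)=R^{-2}\Big(-D+\frac12\int q|\nabla a|^2-2(d-4)G\Big)d\tau+d(\text{local martingale}).$$

Now $\int q|\nabla a|^2\le R^2|u|^2Z\le R^2|u|^2G/c$, and $R^2|u|^2d\tau=dK$. Hence

$$S_t=\frac{R_0^2\,G_t}{c\,R_t^2}\exp\Big(2(d-4)\tau_t-\frac{K_t}{2c}\Big)=\frac{G_t}{c}\,e^{\Lambda_t}$$

is a continuous nonnegative local supermartingale. It satisfies $S_0=1$ and $S_t\ge Z_te^{\Lambda_t}$.

The process $L$ is a $\mathbb Q$-martingale, and $\sigma$ is a function of $(\zeta,R)$. By optional stopping and (10),

$$\mathbb E_{\mathbb Q}[L_Te^{\Lambda_\sigma}]=\mathbb E_{\mathbb Q}[L_\sigma e^{\Lambda_\sigma}]=\mathbb E_{\mathbb Q}[Z_\sigma e^{\Lambda_\sigma}]\le\mathbb E_{\mathbb Q}S_\sigma\le1.\qquad\square$$

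### A.4 Proof of Theorem 1

Since $J$ is radial, $u$ is a nonanticipating functional of $(\zeta,R)$. We first prove a statement more general than (a). Allow $\zeta$ and $X_0$ to be dependent. Assume $R_0>0$ and that $\Theta_0$ has a conditional density given $(\zeta,R_0)$. Let $\varrho$ be that density evaluated at $\Theta_0$. We claim that

$$\mathbb E[\varrho^{-1}e^{\Lambda_T}]\le1,\qquad \mathbb E\Big[\varrho^{-1};\ \sup_{t\le T}\Lambda_t>y\Big]\le e^{-y}. \tag{13}$$

**Step 0: localization.** Replace $u_t$ by $u_t\mathbf 1\{K_t<N\}$, keeping $W$. The new process is again driven by a nonanticipating functional of its radius and the seed. It agrees with $X$ until $K$ reaches $N$. Since $K_T<\infty$, Fatou's lemma as $N\to\infty$ reduces (13) to the case where $K_T\le N$ on every path.

**Step 1: change of measure.** Novikov's condition now holds. By Girsanov's theorem, the law of $(\zeta,X_{[0,T]})$ is $\varrho L_T\,\mathbb Q$. It therefore suffices to prove

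$$\mathbb E_{\mathbb Q}[L_Te^{\Lambda_T}]\le1,\qquad \mathbb E_{\mathbb Q}\Big[L_T;\ \sup_{t\le T}\Lambda_t>y\Big]\le e^{-y}. \tag{14}$$

**Step 2: approximation.** For bounded step controls, (14) follows from Lemma 1 with $\sigma=T$ and with $\sigma=T\wedge\inf\{t:\Lambda_t\ge y\}$.

Such controls are dense among the $\mathcal Y$-progressive processes in $L^2(dt\otimes\mathbb Q)$. Along a subsequence of an approximating sequence, $L_T$ converges almost surely, and $\Lambda$ converges uniformly on $[0,T]$ almost surely. Fatou's lemma gives (14), and hence (13).

In the setting of (a), $\varrho=1$. Letting $T\to\infty$ in the second inequality completes (a).

**Step 3: arbitrary initial laws.** Restart at time $1$ with the enlarged seed $\zeta'=(\zeta,R_{[0,1]})$. For the uncontrolled process, $R_1>0$, and the skew product on $[\frac12,1]$ shows that $\Theta_1$ has a conditional density given $\zeta'$.

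By Girsanov's theorem and the truncation of Step 0, the controlled law on $[0,1]$ is absolutely continuous with respect to the uncontrolled law from the same initial condition. So it also has these two properties.

Apply (13) to the restarted process, and let $T\to\infty$ and then $y\to\infty$. Since $\varrho^{-1}>0$ almost surely, the restarted $\Lambda$ is almost surely bounded above. Rearranging (3) gives (b).

**Step 4: time averages.** Assume $\mathcal P<\infty$, and put $U_T=H_dT^{-1}\int_0^T(R_t^2+\delta)^{-1}dt$. Then $U_T\le H_d/\delta$. By (b),

$$U_T\le\frac{K_T}T+\min\Big\{\frac{H_d}\delta,\ \frac{H_d/\delta+|C|+4c\log^+R_T}{T}\Big\}.$$

We have $R_T\le R_0+\sqrt{TK_T}+\sqrt2|W_T|$ and $\mathbb EK_T=O(T)$. The minimum is therefore bounded and tends to zero in probability. Taking expectations proves the first claim of (c).

Jensen's inequality then gives $\mathcal P\ge H_d/(\mathcal V+\delta)$. Letting $\delta\downarrow0$ proves (4). $\square$

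**Remark 1 (A radial block).** Let $x=(x',x'')$, where $x''$ has dimension $d''\ge5$, and let $J$ depend only on $(x',|x''|,t)$. Then Theorem 1 holds with $(d'',X'',u'')$ in place of $(d,X,u)$. In (a), the initial law must be invariant under rotations of $x''$.

To see this, let $X'$ also be Brownian under $\mathbb Q$, and add its path to $\mathcal Y$, to the conditioning in (10), and to the seed in Step 3. The likelihood factors as $L'L''$. The martingale $L'$ is $\mathcal Y$-adapted and has zero covariation with $\beta$. Build $q$ from $L''$. Then $L'S$ is a nonnegative local supermartingale, and the proof proceeds with $L'S$ and $L'Z$ in place of $S$ and $Z$.

### A.5 Corollaries

*Proof of Corollary 1.* The function $f_\delta(x)=(|x|^2+\delta)^{-1}$ is Lipschitz. If $\mathcal W\le\varepsilon$, Theorem 1(c) gives $\mathcal P\ge H_d\big(\pi(f_\delta)-\varepsilon\,\mathrm{Lip}f_\delta\big)$. Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$, and use $\pi(|x|^{-2})=1/(d-2)$. The limiting power is at least

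$$\frac{H_d}{d-2}=(2d-7)^2+4d-21+\frac8{d-2}\ \ge\ (2d-7)^2\qquad(d\ge5).$$

The upper bound is Theorem 2(b).

For the second claim, $\mathcal V\le(\sqrt d+\mathcal W)^2$, so (4) gives $\mathcal W\ge\sqrt{H_d}/(\rho d)-\sqrt d$. Conversely, the scaling $X_t\mapsto sX_{t/s^2}$ preserves the form (2) and divides the speed by $s$. It turns Theorem 2(b) into a sampler for $N(0,s^2I)$. Choose $s=\max\{1,(2d+\sqrt{2d}+1)/(\rho d)\}$ and use $W_2(N(0,s^2I),\pi)=(s-1)\sqrt d$. $\square$

*Proof of Corollary 2.* The upper bound is Theorem 2(a). For the lower bound put $v=\pi(|x|^2)$. Integration by parts and radial symmetry give

$$\pi(|x|\,|\nabla J|)=\pi(x\cdot\nabla J)=d,\qquad \mathcal I=\pi(\Delta J)\ge d .$$

The first identity implies $v\ge d/\kappa$. Since $\nabla^2J\succeq I$, the Poincaré inequality gives $\mathrm{Var}_\pi f\le\mathrm{Lip}(f)^2$ (Bakry et al., 2014). Thus $|x|$ and $|\nabla J|$ have variances at most $1$ and $\kappa^2$, and $\pi(|x|)\,\pi(|\nabla J|)\le d+\kappa$.

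For large $d$ it follows that $(v-1)(\mathcal I-\kappa^2)\le(d+\kappa)^2$, so $v\mathcal I\le(1+o(1))d^2$. By (4),

$$\mathcal P\ge\frac{H_d}{(\sqrt v+\varepsilon)^2}\ge(4-o(1))\,d\,\mathcal I.\qquad\square$$

*Proof of Corollary 3.* We may assume $\mathbb EK_T<\infty$. Theorem 1(a) and Jensen's inequality give $\mathbb E\Lambda_T\le0$. Insert the bounds

$$\mathbb ER_t^{-2}\ge\frac1{(1+\delta)d},\qquad \mathbb E\log R_T^2\le\log\big((1+\delta)d\big),\qquad \mathbb E\log R_0^2\ge-\log\mathbb ER_0^{-2}=\log(d-2).\qquad\square$$

## Appendix B. Proof of Theorem 2

Derivatives in this appendix are Euclidean. The algorithm does not read $x$, so we may translate the minimizer of $J$ to the origin. Assume $\lambda>k\kappa$.

### B.1 The limiting system

For $z=(x,m)$ and independent $d$-dimensional Brownian motions $W,W'$, consider

$$dz=b(z)\,dt+\sqrt2\,d(W,W'),\qquad b(x,m)=\big(-\lambda m,\ -\lambda m+k\nabla J(x)\big). \tag{15}$$

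Use the Hilbert norm $|z|_*^2=|x-m|^2+|m|^2$. For two points $z,z'$, let $\hat y$ and $\hat m$ be the differences of their coordinates $x-m$ and $m$. The difference of their gradients is $Q(\hat y+\hat m)$, where $Q$ is an averaged Hessian and $I\preceq Q\preceq\kappa I$. Therefore

$$\langle z-z',b(z)-b(z')\rangle_*=-k\,\hat y^\top Q\hat y+k\,\hat m^\top Q\hat m-\lambda|\hat m|^2\le-2\mu|z-z'|_*^2, \tag{16}$$

where $2\mu=\min\{k,\lambda-k\kappa\}>0$.

By synchronous coupling, (15) has a unique invariant law $\Pi$ with finite second moment. Since $b(0)=0$, that moment is bounded in terms of $d$ and $\mu$. Write $\Pi_x$ for the $x$-marginal.

Stationarity applied to $J(x)$ and to $|m|^2/2$ gives

$$\lambda\,\Pi(m\cdot\nabla J)=\Pi(\Delta J),\qquad \lambda^2\,\Pi(|m|^2)=\lambda d+k\,\Pi(\Delta J). \tag{17}$$

### B.2 Uniform-in-time approximation

**Lemma 2.** *There are $C,h_0>0$, depending only on $d,\kappa,k,\lambda,\eta$ and $\mathrm{Lip}(\Delta J)$, such that for $h\le h_0$ Algorithm 1 satisfies*
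$$\limsup_{t\to\infty}W_2(\mathrm{Law}\,X_t,\Pi_x)\le C\sqrt h,$$
$$\sqrt{\mathcal P}\le\Pi\Big(\lambda^2|m|^2+k^2d\,|\nabla J|^2+\eta d\,(1+|m|^2)\Big)^{1/2}+C\sqrt h .$$

*Proof.* Write $z_i=(X_{t_i},m_i)$ and $p_i=\nabla J(X_{t_i})$. Let $\mathcal F_i$ contain the past up to the start of round $i$. All integrals below are over that round, and $\delta_t=\nabla J(X_t)-p_i$.

**One round.** Itô's formula and (5) give

$$Y_i=hp_i+\frac{\sqrt2}{A_i}\int e\,(p_i\cdot dW)+r_i+r_i',$$

$$r_i=\frac1{A_i}\int e\,\big[\delta_t\cdot u_t+\Delta J(X_t)-\Delta J(X_{t_i})\big]dt,\qquad r_i'=\frac{\sqrt2}{A_i}\int e\,(\delta_t\cdot dW).$$

We have $\sqrt\eta\le A_i\le C(1+|z_i|)$ and $|u_t|/A_i\le\lambda/\sqrt\eta+\sqrt{2d}$. With $\|\cdot\|$ denoting the $L^2(\mathbb P)$ norm, it follows that

$$\|X_t-X_{t_i}\|\le C\sqrt h\,(1+\|z_i\|),\qquad \|r_i\|\le Ch^{3/2}(1+\|z_i\|),\qquad \|r_i'\|\le Ch\,(1+\|z_i\|). \tag{18}$$

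Moreover $\mathbb E[r_i'\mid\mathcal F_i]=0$.

**The noise is exactly Gaussian.** Let $w_i=W_{t_{i+1}}-W_{t_i}$ and

$$w_i'=\frac k{A_i}\int e\,(p_i\cdot dW)+\sqrt{h\,(1-k^2g_i^2/A_i^2)}\;\xi_i .$$

Given $\mathcal F_i$, the pair $(w_i,w_i')$ is centered Gaussian. By (5), $w_i'$ has covariance $hI$, and its cross-covariance with $w_i$ is $(k/A_i)\big(\int e\,dt\big)p_i^\top=0$. Thus $(w_i,w_i')\sim N(0,hI_{2d})$ independently of $\mathcal F_i$, and

$$z_{i+1}=z_i+hb(z_i)+\sqrt2\,(w_i,w_i')+k\,(0,\ r_i+r_i').$$

**Comparison.** Interpolate these increments by independent Brownian bridges. Drive a stationary solution $\bar z$ of (15) with the resulting Brownian motion, from an independent initial point at time $t_1$. Since $b$ is Lipschitz,

$$\bar z_{t_{i+1}}=\bar z_{t_i}+hb(\bar z_{t_i})+\sqrt2\,(w_i,w_i')+O_{L^2}(h^{3/2}).$$

By (16), the map $z\mapsto z+hb(z)$ is $(1-\mu h)$-Lipschitz in $|\cdot|_*$ for small $h$. The variable $r_i'$ remains centered given $z_i$ and $\bar z_{t_i}$. Setting $\epsilon_i^2=\mathbb E|z_i-\bar z_{t_i}|_*^2$, we obtain the usual mean-square recursion (cf. Li et al., 2019):

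$$\epsilon_{i+1}\le\sqrt{(1-\mu h)^2\epsilon_i^2+Ch^2(1+\epsilon_i^2)}+Ch^{3/2}(1+\epsilon_i).$$

Apply $(s+t)^2\le(1+\mu h)s^2+(1+(\mu h)^{-1})t^2$ to get

$$\epsilon_{i+1}^2\le(1-\mu h)\epsilon_i^2+Ch^2(1+\epsilon_i^2).$$

For small $h$ this gives $\limsup_i\epsilon_i^2\le Ch$. Together with (18), it proves the first claim.

By (5), $h^{-1}\int|u|^2dt=\lambda^2|m_i|^2+d\,A_i^2$. The square root of the right side is a Lipschitz function of $z_i$, so the second claim follows from the same coupling. $\square$

Since $\Pi$ does not depend on $\eta$ or $h$, we may choose first $\eta$ and then $h$ to make their contributions in Lemma 2 as small as we wish.

### B.3 Choice of gains

**Part (a).** Take $k=2$ and $\lambda=8\kappa d/\varepsilon^2\ge8\kappa$. By (17),

$$\lambda^2\,\Pi(|m|^2)\le(\lambda+2\kappa)d\le\tfrac54\lambda d .$$

For the stationary solution of (15), $y=x-m$ satisfies

$$dy=-2\nabla J(x)\,dt+2\,dW'',\qquad W''=(W-W')/\sqrt2 .$$

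Let $\bar y$ solve $d\bar y=-2\nabla J(\bar y)\,dt+2\,dW''$ from an independent point with law $\pi$. Then $\bar y_t\sim\pi$ for all $t$. The difference $v=y-\bar y$ satisfies $\dot v=-2Q(v+m)$ with $I\preceq Q\preceq\kappa I$. Hence

$$\frac d{dt}|v|^2\le-2v^\top Qv+2m^\top Qm\le-2|v|^2+2\kappa|m|^2 .$$

So $\limsup_t\mathbb E|v_t|^2\le\kappa\,\Pi(|m|^2)$. Since $x-\bar y=v+m$,

$$W_2(\Pi_x,\pi)\le2\sqrt{\kappa\,\Pi(|m|^2)}\le\sqrt{5\kappa d/\lambda}=\sqrt{5/8}\;\varepsilon .$$

It follows that $\Pi(|\nabla J|^2)^{1/2}\le\sqrt{\mathcal I}+\kappa\varepsilon$, and therefore

$$\Pi\big(\lambda^2|m|^2+4d|\nabla J|^2\big)^{1/2}\le2\sqrt d\,\big(\sqrt{\mathcal I}+\kappa\varepsilon\big)+\sqrt{10\kappa}\;d/\varepsilon .$$

Since $\mathcal I\ge d$, $\sqrt{5/8}<1$ and $\sqrt{10}<4$, Lemma 2 gives (a).

**Part (b).** For $J=|x|^2/2$, system (15) is linear and $\Pi_x$ is a centered isotropic Gaussian. Stationarity applied to $x\cdot m$, followed by (17), gives

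$$k\,\Pi(|x|^2)=\lambda\,\Pi(|m|^2)+\lambda\,\Pi(x\cdot m)=2d+kd/\lambda .$$

Thus $\Pi_x=N\big(0,(2/k+1/\lambda)I\big)$.

Put $s=\sqrt{8d}$, $\lambda=1+s$ and $k=2(1+s)/s$. Then $\lambda>k$ and $2/k+1/\lambda=1$, so $\Pi_x=\pi$ exactly. The limiting power is

$$(\lambda+k)d+k^2d^2=4d^2+4\sqrt2\,d^{3/2}+\tfrac72d+\sqrt{d/2}\ <\ \big(2d+\sqrt{2d}+1\big)^2 .$$

Lemma 2 completes the proof. $\square$

## Appendix C. Proof of Theorem 3

**Lower bound.** The argument is a van Trees inequality on the sphere. Truncate the control as in Step 0 of A.4. This does not increase $K_T$, and the truncated displacements converge to $\int_0^Tu\,dt$ in $L^2$, being dominated by $\sqrt{TK_T}$. We may therefore assume $K_T$ is bounded.

Let $p=\gamma\theta$ with $\theta$ uniform on $S^n$. The observation $Y_t=J(X_t)/\gamma$ satisfies

$$dY=\theta\cdot u\,dt+\sqrt2\,dB,\qquad B=\theta\cdot W .$$

By Girsanov's theorem, the posterior density of $\theta$ given $(\zeta,Y_{[0,T]})$ is

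$$q(\theta)\ \propto\ \exp\Big(\frac12\,\theta\cdot\int_0^Tu\,dY-\frac14\int_0^T(\theta\cdot u)^2dt\Big).$$

At the true parameter, $\nabla\log q$ is the tangential projection of $2^{-1/2}\int_0^Tu\,dB$. The Itô isometry gives $\mathbb EF(q)\le E/2$.

Let $\hat\theta=\int\theta\,q$ be the posterior mean, and put $a(\theta)=\hat\theta\cdot\theta$. By (6) and Jensen's inequality,

$$\int q\,\nabla a\cdot\nabla\log q=n|\hat\theta|^2,\qquad \int q|\nabla a|^2=|\hat\theta|^2-\int qa^2\le|\hat\theta|^2-|\hat\theta|^4 .$$

With $s=\mathbb E|\hat\theta|^2$, the Cauchy–Schwarz and Jensen inequalities give $n^2s^2\le(s-s^2)E/2$. Hence

$$\mathbb E|\theta-\hat\theta|^2=1-s\ \ge\ \frac{2n^2}{2n^2+E}.$$

Finally, $X_T-\bar X_T=\gamma T\theta+\int_0^Tu\,dt$, and the integral is a function of the seed and the observations. The posterior mean minimizes mean-square error, so $\mathbb E|X_T-\bar X_T|^2\ge\gamma^2T^2(1-s)$. The supremum over $p$ is at least this average.

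**Attainability.** Let $h=T/2$, and apply $u=Ae(t)$ on $[0,h)$ with a constant $A$. By (5),

$$\hat p=\frac1{Ah}\int_0^he\,dJ(X_t)\ \sim\ N\Big(p,\ \frac{2\gamma^2}{A^2h}\,I\Big).$$

Then apply $u=-2\hat p$ on $[h,T]$, so that $X_T-\bar X_T=T(p-\hat p)$. As $A\to\infty$, the expected effort is $E=A^2hd+O(1)$. The mean-square error is

$$\frac{2\gamma^2T^2d}{A^2h}=(1+o(1))\,\frac{2\gamma^2T^2d^2}{E}.\qquad\square$$
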